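\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\sbb}{\mathsf{b}}
\newcommand{\scc}{\mathsf{c}}
\newcommand{\rint}{r^{\mathrm{int}}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{Vol}
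\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\title{Rao-Blackwellized Scores Beyond the Tube:\\ Dimension-Free Expansions and Optimal Removal of the Extrinsic Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider denoising score matching with ambient Gaussian noise of scale $\sigma$, for data on a compact manifold $M\subset\R^D$. Rawal (2026) expanded the Rao-Blackwellized tangent target to order $\sigma^2$ at fixed $D$ and found two bias terms caused by the embedding. We expand it to every order, with a sharp remainder under H\"older regularity. Neither the constants nor the admissible range of $\sigma$ depend on $D$, so the noise vector may be much longer than the reach of $M$. The two bias terms form a single divergence, and we give the $\sigma^4$ coefficient in closed form. We then construct a corrected target that uses one extra tangent projector and no curvature, has the same leading variance, and matches the score of intrinsic Brownian noising up to $O(\sigma^4)$. No regression target achieves a better order, except on an explicit class of manifolds containing $S^3$, where the best order is $\sigma^6$. The cancellation previously observed on $S^2$ extends to all complex Grassmannians, and on no compact manifold does it persist at the next order.
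\end{abstract}

\section{Introduction}

A distribution carried by a submanifold $M\subset\R^D$ has no Euclidean score, so score-based models must first add noise. One can run Brownian motion on $M$ \citep{debortoli,huang22}, which requires simulating an intrinsic diffusion. Or one can add Gaussian noise in $\R^D$ and project back, which is simpler but lets the embedding influence what is learned.

This leaves a quantitative question: \emph{How closely can ambient denoising score matching (DSM) reproduce intrinsic DSM, and does the answer depend on the ambient dimension?}

The model is
\[
X=Z+\sigma\xi,\qquad Z\sim q\,d\vol_M,\qquad \xi\sim\mathcal N(0,I_D),
\]
with $Z$ and $\xi$ independent. Let $\pi(X)$ be the point of $M$ nearest to $X$. \citet{rawal} introduced the Rao-Blackwellized target $r_\sigma$, the conditional mean given $\pi(X)$ of the tangent part of $(Z-X)/\sigma^2$. The main result of that paper (Theorem~5.2) is that, for $M$ and $q$ of class $C^6$,
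\begin{equation}\label{eq:rawal}
r_\sigma=\nabla_M\log q+\sigma^2\bigl[b_q+g_M^{\mathrm{ext}}+g_M^{\mathrm{inh}}\bigr]+O(\sigma^4).
\end{equation}
The term $b_q$ also occurs under Brownian noising. The other two depend on the second fundamental form and its derivative. The analysis is confined to the event that $X$ lies in a tube around $M$ of radius less than the reach. Since the noise has length about $\sigma\sqrt D$, this event is guaranteed to be likely only when $\sigma\lesssim\reach(M)/\sqrt D$. Rawal lists as open both the higher-order expansion and the practical correction of $g_M^{\mathrm{inh}}$, whose formula involves third derivatives of the embedding.

We prove the following.
\begin{enumerate}
\item For $M$ and $q$ of class $C^\beta$, with any real $\beta>2$, we expand $r_\sigma$ with the sharp remainder $O(\sigma^{\beta-1})$, uniformly in $D$ and with no restriction to a tube (Theorem~\ref{thm:main}). All coefficients come from one formula, which we evaluate through order $\sigma^4$. The case $\beta=5$ already contains \eqref{eq:rawal}.
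\item We cancel both extrinsic terms of \eqref{eq:rawal} with a target built from $Z$, $X$, $\pi(X)$ and the tangent spaces at $Z$ and $\pi(X)$ (Theorem~\ref{thm:debias}). This result is also uniform in $D$.
\item For every smooth $M$ we determine the best order to which any regression target can match the intrinsic score (Theorem~\ref{thm:optimal}), and the exact order achieved by $r_\sigma$ (Corollary~\ref{cor:dichotomy}).
\end{enumerate}

\section{Relation to Prior Work}

\paragraph{Denoising targets.}
Score matching is due to \citet{hyvarinen} and its denoising form to \citet{vincent}. The closest work to ours is \citet{rawal}, from which we take the definition of $r_\sigma$ and the device of writing the posterior in graph coordinates as a Gaussian times a graph Jacobian and a fiber factor. \citet{huang26} remove a leading curvature term from an approximation of the ambient score, given the second fundamental form and additional structure. Integration by parts produces targets for the score of the noised variable's own law, as in mean-force formulas \citep{clv} and Malliavin methods \citep{malliavin}. Our benchmark is instead the score under Brownian noising.

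\paragraph{Small-noise expansions.}
The ambient density of $X$ and its derivatives near $M$ have been expanded by \citet{liyao} and \citet{chenliyao}, and near boundaries and corners by \citet{brosse}. These results describe points close to the support. The target $r_\sigma$ averages over a whole fiber of $\pi$, and for large $D$ the mass of that fiber lies far from the support.

\paragraph{Independence of the ambient dimension.}
\citet{azangulov} obtain dimension-free rates for diffusion models by bounding the supremum of the Gaussian noise over chords of $M$. Chaining over normalized chords also appears in \citet{eftekhari}. We apply this idea to the Voronoi cell of a point of $M$.

\paragraph{Submanifold geometry.}
We use the theory of reach of \citet{federer}. The identity $\Delta(\varphi\circ\pi)|_M=\Delta_M\varphi$ underlies the closest point method \citep{ruuth,marz}, and our coefficients are its higher iterates. The operator $B$ below is, up to a factor, the one that governs averaged second variations of harmonic maps \citep{howardwei,ohnita}. Its vanishing on standard embeddings of Hermitian symmetric spaces belongs to that theory; we claim only the consequence for DSM.

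Relative to these works, the new elements are (i) an expansion of $r_\sigma$ to every order that is uniform in $D$, (ii) a correction of the extrinsic bias that needs only first-order geometry, and (iii) a lower bound over all regression targets.

\section{Setup}\label{sec:setup}

Let $M\subset\R^D$ be a compact connected submanifold without boundary, of dimension $1\le d<D$. Write $P_T(z)$ and $P_N(z)$ for the projectors onto $T_zM$ and $N_zM$. Let $\II$ be the second fundamental form, $W_u$ the Weingarten operator in the normal direction $u$, and $H=\tr\II$. For an orthonormal normal frame $(n_\alpha)$ put $W_\alpha=W_{n_\alpha}$. Repeated indices are summed. We set
\[
\cS=W_\alpha W_\alpha,\qquad B=\cS-\tfrac12W_H=\tfrac12W_H-\Ric^\sharp,\qquad J(u)=\det(I-W_u),
\]
where the two forms of $B$ agree by the Gauss equation. Appendix~\ref{app:geometry} collects the geometric facts we need.

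Fix $\beta>2$ and let $k=\lceil\beta\rceil-1$. The $C^\beta$ norm of a map is the largest of the suprema of its derivatives of order at most $k$ and the $(\beta-k)$-H\"older constant of its $k$th derivative. Derivatives are measured in Euclidean operator norm. In particular, $C^5$ here only asks for a Lipschitz fourth derivative.

\begin{definition}[Regular pairs]
Let $\Lambda\ge1$ and let $q$ be a probability density on $M$. The pair $(M,q)$ is \emph{$(\beta,\Lambda)$-regular} if $\reach(M)\ge1/\Lambda$, $q\ge1/\Lambda$, and every $z\in M$ has a graph chart
\[
y(s)=z+s+h(s)\in M,\qquad s\in T_zM,\quad \norm s<1/\Lambda,\quad h(s)\in N_zM,
\]
that covers all points of $M$ at distance less than $1/\Lambda$ from $z$, with $h(0)=0$, $dh(0)=0$, $\norm h_{C^\beta}\le\Lambda$ and $\norm{q\circ y}_{C^\beta}\le\Lambda$.
\end{definition}

Every $C^\beta$ pair with $q>0$ is regular for some $\Lambda$. For regular pairs, the positive constants $C,c,\sigma_0$ and those implicit in $O(\cdot)$ depend only on $(d,\beta,\Lambda)$. In statements about a fixed smooth ($C^\infty$) pair they may depend on the pair. Throughout, $t=\sigma^2$.

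The nearest point $\pi(x)$ is unique for almost every $x\in\R^D$, because the distance to $M$ is differentiable almost everywhere. So we may define, with no truncation,
\[
T_\sigma=\frac{P_T(\pi(X))(Z-X)}{\sigma^2},\qquad r_\sigma(z)=\E[T_\sigma\mid\pi(X)=z].
\]
We compare $r_\sigma$ with the field learned by intrinsic DSM,
\[
\rint_\sigma=\nabla_M\log p_t,\qquad p_t=e^{t\Delta_M/2}q.
\]
For a smooth pair, $p_t$ is smooth on $[0,\infty)\times M$, and Taylor's formula in $t$ gives
\begin{equation}\label{eq:heat}
\rint_\sigma=\nabla_M\log q+\sigma^2b_q+\sigma^4b_q^{(2)}+O(\sigma^6),
\end{equation}
where
\[
b_q=\tfrac12\nabla_M\frac{\Delta_Mq}{q},\qquad
b_q^{(2)}=\tfrac18\nabla_M\Bigl[\frac{\Delta_M^2q}{q}-\frac{(\Delta_Mq)^2}{q^2}\Bigr].
\]

\section{Structure of $r_\sigma$}

We first give an exact formula for conditional means given $\pi(X)$. We then define the operators from which the expansion is built.

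\subsection{Conditioning Without a Tube}

The normal vectors $u$ for which $z$ is a nearest point to $z+u$ form the Voronoi cell
\[
\Omega_z=\{u\in N_zM:\ 2\ip u{y-z}\le\norm{y-z}^2\text{ for all }y\in M\}.
\]
For $y\in M$ write $y-z=s+n$ with $s\in T_zM$ and $n\in N_zM$. Let $\gamma_\sigma$ be the $\mathcal N(0,tI)$ density on $T_zM$, and let $\eta\sim\mathcal N(0,tI)$ on $N_zM$. For a function $\Phi(y,x)$ define
\begin{equation}\label{eq:I}
\cI[\Phi](z)=\int_Mq(y)\,\gamma_\sigma(s)\,\E\bigl[\Phi(y,z+n+\eta)\,J(n+\eta)\,\mathbf 1_{\Omega_z}(n+\eta)\bigr]\,d\vol_M(y).
\end{equation}

\begin{proposition}\label{prop:law}
For every $\sigma>0$, the density of $\pi(X)$ is $f_\sigma=\cI[1]>0$. If $\Phi(Z,X)$ is integrable, then $\E[\Phi(Z,X)\mid\pi(X)=z]=\cI[\Phi](z)/f_\sigma(z)$.
\end{proposition}

\begin{proof}
The map $(z,u)\mapsto z+u$ on the normal bundle has Jacobian $|J(u)|$, and almost every $x$ has exactly one preimage with $u\in\Omega_z$. For such $u$, the operator $I-W_u$ is the Hessian of $y\mapsto\frac12\norm{z+u-y}^2$ at a minimum on $M$, so $J(u)\ge0$. The area formula therefore gives $dx=J(u)\mathbf 1_{\Omega_z}(u)\,du\,d\vol_M(z)$. Given $Z=y$, the density of $X$ at $z+u$ is $\gamma_\sigma(s)$ times the density of $n+\eta$ at $u$, which yields \eqref{eq:I}. Positivity holds because $\Omega_z$ contains the open ball of radius $\reach(M)$.
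\end{proof}

Pointwise statements below refer to this version of the conditional mean.

\subsection{The Coefficient Operators}

Let $M$ be smooth and let $\Delta$ be the Laplacian of $\R^D$. For $x=z+u$ near $M$, with $z=\pi(x)$, put $G(x)=(I-W_u)^{-1}$. Define differential operators $K_j$, with scalar values, and $\Theta_j$, with values in symmetric endomorphisms of $TM$, by
\begin{equation}\label{eq:ops}
\int_M\varphi\,K_jq=\frac1{2^jj!}\int_Mq\,\Delta^j(\varphi\circ\pi),\qquad
\int_M\ip E{\Theta_jq}=\frac1{2^jj!}\int_Mq\,\Delta^j\ip{E\circ\pi}{G-I},
\end{equation}
for all smooth functions $\varphi$ and symmetric endomorphism fields $E$. Thus $K_0q=q$ and $\Theta_0=0$.

\begin{proposition}\label{prop:ops}
We have $K_1=\frac12\Delta_M$, $\Theta_1q=qB$ and $K_2=\frac18\Delta_M^2+L$, where
\begin{equation}\label{eq:L}
Lq=\tfrac14\dv\Bigl[(3\cS-W_H)\nabla_Mq+q\bigl(\dv\cS-\tfrac14\nabla_M\norm H^2\bigr)\Bigr].
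\end{equation}
Moreover $\Theta_2q=\frac12(\Delta_Mq)B+\frac12W_\nu+qQ$, where
\begin{align*}
\nu&=(\nabla_i\nabla_jq)\,\II_{ij}+\nabla^\perp_{\nabla_Mq}H+\tfrac14q\,\Delta^\perp H,\\
Q&=B^2+W_\alpha BW_\alpha-\tfrac14\tr(BW_\alpha)W_\alpha
+W_\alpha W_\lambda W_\alpha W_\lambda-\tfrac12\tr(W_\alpha W_\lambda)W_\alpha W_\lambda.
\end{align*}
Here $\nabla^\perp$ is the normal connection and $\Delta^\perp$ its Laplacian.
\end{proposition}

The computation is in Appendix~\ref{app:ops}.

\section{Extrinsic Corrections of Every Order}

\subsection{General Case}

Define tangent fields $\rho_0,\rho_1,\dots$ recursively by
\begin{equation}\label{eq:rho}
q\rho_j=\nabla_MK_jq+\dv\Theta_jq-\sum_{i=1}^j(K_iq)\,\rho_{j-i}.
\end{equation}
We will show that $\rho_j(z)$ depends only on the $(2j+1)$-jets of $h$ and $q\circ y$ at $0$. For a $C^\beta$ pair and $2j+1<\beta$, it is therefore defined by any smooth pair with the same jets.

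\begin{theorem}[Dimension-free expansion]\label{thm:main}
Let $\beta>2$. There are $C,\sigma_0>0$, depending only on $(d,\beta,\Lambda)$, such that for every $D$, every $(\beta,\Lambda)$-regular pair in $\R^D$ and every $\sigma\le\sigma_0$,
\begin{equation}\label{eq:main}
\sup_{z\in M}\Bigl\lVert r_\sigma(z)-\sum_{2j+1<\beta}\sigma^{2j}\rho_j(z)\Bigr\rVert\le C\sigma^{\beta-1}.
\end{equation}
The first coefficients are $\rho_0=\nabla_M\log q$ and
\begin{align}
\rho_1&=b_q+\frac{\dv(qB)}q,\label{eq:rho1}\\
\rho_2&=b_q^{(2)}+\nabla_M\frac{Lq}q+\frac{\dv\Theta_2q}q-\frac{\Delta_Mq}{2q^2}\,\dv(qB).\label{eq:rho2}
\end{align}
The exponent $\beta-1$ is sharp. For every smooth $M$ and $z\in M$, there are two positive $C^\beta$ densities with the same $k$-jet at $z$ whose values of $r_\sigma(z)$ differ by at least a constant times $\sigma^{\beta-1}$ for all small $\sigma$.
\end{theorem}

The proof has two parts. The cell $\Omega_z$ contains the normal noise with probability $1-O(e^{-c/\sigma^2})$, however large $D$ is, and this reduces \eqref{eq:I} to a $d$-dimensional Gaussian integral (Appendix~\ref{app:local}). We expand that integral and identify its coefficients by testing against vector fields (Appendix~\ref{app:main}).

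\begin{remark}[Comparison with \eqref{eq:rawal}]
(i) Rawal's terms are $g_M^{\mathrm{ext}}=B\nabla_M\log q$ and, by \eqref{eq:divs}, $g_M^{\mathrm{inh}}=\dv B$. Their sum is $q^{-1}\dv(qB)$. (ii) For fixed $D$, truncating to a tube changes $r_\sigma$ by an exponentially small amount (Remark~\ref{rem:tube}). So $\beta=5$ gives \eqref{eq:rawal} with Lipschitz fourth derivatives in place of six continuous ones.
\end{remark}

\subsection{Hyperspheres}

\begin{corollary}
On the unit sphere $S^d\subset\R^{d+1}$,
\begin{align*}
K_j&=\frac1{2^jj!}\prod_{i=0}^{j-1}\bigl(\Delta_M+2i(2i+1-d)\bigr),\\
\nabla_MK_j+\dv\Theta_j&=\frac1{2^jj!}\nabla_M\prod_{i=0}^{j-1}\bigl(\Delta_M+(2i+1)(2i+2-d)\bigr).
\end{align*}
In particular, for smooth positive $q$ on $S^2$,
\[
r_\sigma-\rint_\sigma=\sigma^4\Bigl[\tfrac14\nabla_M\frac{\Delta_Mq}q+\frac{\nabla_M\Delta_Mq}{2q}\Bigr]+O(\sigma^6).
\]
\end{corollary}

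\begin{proof}
With $R=\norm x$ we have $G=R^{-1}I$ and $\Delta(R^a\,\varphi\circ\pi)=R^{a-2}\bigl[(\Delta_M+a(a+d-1))\varphi\bigr]\circ\pi$. Iterate in \eqref{eq:ops}, starting from $a=0$ and from $a=-1$. For $d=2$ this gives $B=0$, $L=\frac14\Delta_M$ and $\dv\Theta_2q=\frac12\nabla_M\Delta_Mq$. Now use \eqref{eq:heat} and \eqref{eq:rho2}.
\end{proof}

\section{Removing the Extrinsic Bias}

\subsection{A Curvature-Free Target}

Evaluating $\dv B$ requires three derivatives of the embedding. The same information can be obtained on average from the tilt between the tangent spaces at $Z$ and $\pi(X)$. Put
\[
z=\pi(X),\qquad u=X-z,\qquad m=\bigl(P_N(z)+P_N(Z)\bigr)(Z-z),
\]
and define
\begin{equation}\label{eq:star}
T_\sigma^\star=\Bigl(1+\frac{\ip um}{\sigma^2}\Bigr)T_\sigma+\frac1{\sigma^2}P_T(z)P_N(Z)(u+m).
\end{equation}
On an affine support both corrections vanish.

\begin{theorem}[Curvature-free correction]\label{thm:debias}
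For every $(5,\Lambda)$-regular pair, every $z\in M$ and every $\sigma\le\sigma_0$,
\begin{align*}
\E[T_\sigma^\star\mid\pi(X)=z]&=\nabla_M\log q(z)+\sigma^2b_q(z)+O(\sigma^4),\\
\Var(T_\sigma^\star\mid\pi(X)=z)&=\frac d{\sigma^2}+O(1),
\end{align*}
where $\Var$ is the trace of the covariance. All constants depend only on $(d,\Lambda)$.
\end{theorem}

By \eqref{eq:heat}, least-squares regression of $T_\sigma^\star$ on $\pi(X)$ thus learns $\rint_\sigma+O(\sigma^4)$ on every smooth pair. The leading variance is the same as that of $T_\sigma$ \citep[Theorem~4.2]{rawal}. The proof is in Appendix~\ref{app:debias}.

\subsection{Optimality}

By a \emph{target} we mean a measurable map $\Phi:M\times\R^D\to\R^D$ such that $\Phi(Z,X)$ is integrable when $Z$ is uniform. It may depend on $M$ and $\sigma$ in any way, but not on $q$. Write $r^\Phi_\sigma(z)=\E[\Phi(Z,X)\mid\pi(X)=z]$.

\begin{theorem}[Best achievable order]\label{thm:optimal}
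Let $M$ be smooth. Put $\kappa=3$ if $W_H\equiv3\cS$ and $\norm H$ is constant, and $\kappa=2$ otherwise.
\begin{enumerate}
\item[(a)] There are three smooth positive densities $q_0,q_+,q_-$ and a constant $c>0$ such that, for all small $\sigma$,
\[
\inf_\Phi\ \max_{q\in\{q_0,q_+,q_-\}}\ \norm{r_\sigma^\Phi-\rint_\sigma}_{L^1(M)}\ge c\,\sigma^{2\kappa}.
\]
\item[(b)] There are targets $\Phi_\sigma$ with $\sup_M\lVert r_\sigma^{\Phi_\sigma}-\rint_\sigma\rVert=O(\sigma^{2\kappa})$ for every smooth positive $q$. When $\kappa=2$, one can take $T_\sigma^\star$.
\end{enumerate}
\end{theorem}

On $S^d$ we have $W_H=d\,\cS$, so $S^3$ is the only sphere with $\kappa=3$. The obstruction in (a) is linearity: $f_\sigma r_\sigma^\Phi$ is linear in $q$ for every target, while $f_\sigma\rint_\sigma$ fails to be linear at the first order at which $f_\sigma$ and $p_t$ differ. See Appendix~\ref{app:optimal}.

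\subsection{Manifolds That Need No Correction}

\begin{corollary}\label{cor:dichotomy}
Let $M$ be smooth, and let $q$ range over smooth positive densities.
\begin{enumerate}
\item[(a)] If $B\not\equiv0$, then $\sup_M\norm{r_\sigma-\rint_\sigma}$ has exact order $\sigma^2$ for some $q$. If $B\equiv0$, it is $O(\sigma^4)$ for every $q$ and has exact order $\sigma^4$ for some $q$.
\item[(b)] If $d\le2$ or $D=d+1$, then $B\equiv0$ exactly when $M$ is a round $2$-sphere.
\item[(c)] $B\equiv0$ on every complex Grassmannian, embedded as the Hermitian projectors of a given rank, and on products of these.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) If $\dv(qB)=0$ for all $q$, then constant $q$ gives $\dv B=0$, and then $B\nabla_Mq=0$ for all $q$, so $B\equiv0$. With \eqref{eq:heat} and Theorem~\ref{thm:main}, this proves everything but the last assertion. If $B\equiv0$ and $W_H\equiv3\cS$, then $\cS\equiv0$, which is impossible for compact $M$. So $\kappa=2$, and Theorem~\ref{thm:optimal}(a) forces $\rho_2\not\equiv b_q^{(2)}$ for one of its three densities.

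(b) For $d=1$, $B=\frac12\norm\II^2\not\equiv0$. For $d=2$, $\tr B=\norm\II^2-\frac12\norm H^2$ is the squared norm of the trace-free part of $\II$. So $B\equiv0$ makes $M$ totally umbilical, hence a round sphere, and the converse is immediate. A compact hypersurface has a point where no principal curvature vanishes, namely a point farthest from the origin. There $B=0$ says that each principal curvature is half their sum, so $d=2$.

(c) See Appendix~\ref{app:geometry}.
\end{proof}

\section{Discussion}

\paragraph{High ambient dimension.}
The noise level at which the expansion becomes accurate is set by $d$ and the regularity of $(M,q)$. It need not shrink like $D^{-1/2}$. The same holds for the corrected target, because $u$ enters \eqref{eq:star} only through $d+1$ inner products.

\paragraph{The $S^2$ cancellation.}
Up to scale, $S^2$ is the complex projective line. Corollary~\ref{cor:dichotomy} shows that its cancellation is shared by all complex projective spaces, which include the planar shape spaces of \citet{kendall}. On these spaces the uncorrected target already has the best possible order.

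\paragraph{Limitations and open directions.}
Our statements concern population targets, and we have not optimized the dependence on $d$ or $\Lambda$. The corrected target removes the need for curvature, but it assumes exact projections and tangent spaces; we do not analyze their estimation from samples. Theorem~\ref{thm:optimal} covers unweighted regression on $\pi(X)$ under the stated noise, and does not exclude gains from reweighting or from a different noise law. Boundaries and anisotropic noise are not treated. We also do not classify the manifolds with $B\equiv0$ in general dimension and codimension.

\appendix

\section{Facts from Submanifold Geometry}\label{app:geometry}

\paragraph{Reach.}
By \citet[Theorem~4.18]{federer}, all $y,z\in M$ satisfy
\begin{equation}\label{eq:federer}
\norm{P_N(z)(y-z)}\le\frac{\norm{y-z}^2}{2\reach(M)}.
\end{equation}

\paragraph{Derivatives of $\II$.}
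In an orthonormal tangent frame, $(W_u)_{ij}=\ip{\II_{ij}}u$ and $\cS_{ij}=\ip{\II_{il}}{\II_{lj}}$. The normal vectors $A_{ijl}=(\nabla^\perp_l\II)_{ij}$ are symmetric in all indices by the Codazzi equation, and $\nabla_j^\perp H=A_{iij}$. In a graph chart, the quadratic and cubic Taylor terms of $h$ are $h_2(s)=\frac12\II(s,s)$ and $h_3(s)=\frac16A(s,s,s)$. Define tangent vectors
\[
\sa_j=\ip{\II_{il}}{A_{ilj}},\qquad \sbb_j=\ip H{A_{iij}},\qquad \scc_j=\ip{\II_{jl}}{A_{iil}}.
\]
The product rule gives
\begin{equation}\label{eq:divs}
\begin{gathered}
\nabla_M\norm\II^2=2\sa,\qquad \nabla_M\norm H^2=2\sbb,\\
\dv\cS=\sa+\scc,\qquad \dv W_H=\sbb+\scc,\qquad \dv B=\sa-\tfrac12\sbb+\tfrac12\scc.
\end{gathered}
\end{equation}
The term $g_M^{\mathrm{inh}}$ of \citet{rawal} is $\frac12(2\sa-\sbb+\scc)$, which is $\dv B$.

\paragraph{Complex Grassmannians.}
Let $M=\{P\in\mathbb C^{n\times n}:P=P^*=P^2,\ \tr P=p\}$ with the Frobenius metric. By unitary invariance it suffices to work at $P=\diag(I_p,0)$. Tangent vectors are $\hat Y=\bigl(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\bigr)$, with $\lVert\hat Y\rVert^2=2\norm Y^2$. Differentiating $P^2=P$ twice gives
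\[
\II(\hat Y,\hat e)=\diag(-Ye^*-eY^*,\ Y^*e+e^*Y).
\]
Let $e$ run over the matrix units multiplied by $1/\sqrt2$ and by $\mathrm i/\sqrt2$, so that the $\hat e$ form an orthonormal basis. Then $\sum ee^*=(n-p)I$ and $\sum e^*e=pI$. Hence $H=2\diag(-(n-p)I,pI)$ and $\langle W_H\hat Y,\hat Y\rangle=4n\norm Y^2$. In $\sum_e\lVert\II(\hat Y,\hat e)\rVert^2$ the cross terms of $e$ and $\mathrm ie$ cancel, leaving
\[
\langle\cS\hat Y,\hat Y\rangle=2\sum_e\bigl(\norm{Ye^*}^2+\norm{Y^*e}^2\bigr)=2n\norm Y^2.
\]
So $B=0$. On a product, $B$ is the direct sum of the operators of the factors. This proves Corollary~\ref{cor:dichotomy}(c).

\section{Dimension-Free Localization}\label{app:local}

Fix a regular pair and $z\in M$, and let $\sigma\le\sigma_0\le1$. Call $\Phi$ \emph{tame} if, for all $y\in M$,
\[
\norm{\Phi(y,z+n+\eta)}_{L^4(\eta)}\le C(\sigma^{-1}+\norm{y-z})^C.
\]
The functions $1$, $T_\sigma$, $T_\sigma^\star$ and inner products of the last two are tame. Indeed $T_\sigma=s/t$, while $T_\sigma^\star$ is affine in $\eta$ and involves it only through $\ip\eta m$ and the contraction $P_T(z)P_N(y)$, which has rank at most $d$. In the chart at $z$, put
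\[
\mu(s)=q(y(s))\sqrt{\det\bigl(I+dh(s)^{\top}dh(s)\bigr)}.
\]

\begin{lemma}[Localization]\label{lem:local}
For tame $\Phi$,
\[
\cI[\Phi](z)=\int_{\norm s<1/\Lambda}\gamma_\sigma(s)\mu(s)\,\E\bigl[\Phi(y(s),z+h(s)+\eta)\,J(h(s)+\eta)\bigr]ds+O(e^{-c/t}).
\]
\end{lemma}

\begin{proof}
Put $R=\norm{y-z}$. The entries of the $d\times d$ matrix $W_{n+\eta}$ are Gaussian, with means bounded by $\Lambda R$ and standard deviations bounded by $\Lambda\sigma$. So $\norm J_{L^4(\eta)}\le C(1+R)^d$ and
\begin{equation}\label{eq:L2}
\norm{\Phi J}_{L^2(\eta)}\le C(\sigma^{-1}+R)^C.
\end{equation}

\emph{Points outside the chart.} Here $R\ge1/\Lambda$. If $\norm s\ge R/2$, then $\gamma_\sigma(s)\le\sigma^{-d}e^{-R^2/(8t)}$. Otherwise $\norm n^2\ge\frac34R^2$, and $n+\eta\in\Omega_z$ forces
\[
\ip\eta n\le\tfrac12R^2-\norm n^2\le-\tfrac14R^2.
\]
Since $\norm n\le R$, this event has probability at most $e^{-R^2/(32t)}$. In both cases, Cauchy--Schwarz and \eqref{eq:L2} bound the integrand of \eqref{eq:I} by
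\[
Cq(y)\,\sigma^{-d}(\sigma^{-1}+R)^Ce^{-R^2/(64t)}\le Cq(y)e^{-c/t}.
\]
These points thus contribute $O(e^{-c/t})$.

\emph{Points in the chart.} By Cauchy--Schwarz again, it suffices to show that $\mathbb P(h(s)+\eta\notin\Omega_z)\le e^{-c/t}$. Let
\[
\theta(y)=\frac{2P_N(z)(y-z)}{\norm{y-z}^2},\qquad \mathcal A=\theta(M\setminus\{z\}).
\]
Then $\Omega_z=\{u:\sup_{\theta\in\mathcal A}\ip u\theta\le1\}$, and $\norm\theta\le\Lambda$ by \eqref{eq:federer}. As $\norm{h(s)}\le\frac12\Lambda\norm s^2\le1/(2\Lambda)$, it is enough to prove
\begin{equation}\label{eq:sup}
\mathbb P\Bigl(\sup_{\theta\in\mathcal A}\ip\eta\theta>\tfrac12\Bigr)\le e^{-c/t}.
\end{equation}

We bound the covering numbers $N(\mathcal A,\delta)$. In the chart write $s=rv$ with $\norm v=1$. Then
\[
\theta=\frac{2\psi}{1+r^2\norm\psi^2},\qquad
\psi=\frac{h(rv)}{r^2}=\int_0^1(1-a)\,d^2h(arv)[v,v]\,da.
\]
So $\theta$ is H\"older in $(r,v)\in(0,1/\Lambda)\times S^{d-1}$, with exponent $\min(1,\beta-2)$ and constant $C$.

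Outside the chart, $\theta$ is $2\Lambda^2$-Lipschitz, because the inversion $x\mapsto x/\norm x^2$ divides the distance between $x$ and $x'$ by $\norm x\norm{x'}$. The charts at a maximal $1/\Lambda$-separated subset cover $M$. The open balls of radius $1/(2\Lambda)$ around its points are disjoint, and each contains the graph over $\{\norm s<1/(4\Lambda)\}$, which has volume at least $c$. Since $q\ge1/\Lambda$ gives $\vol(M)\le\Lambda$, there are at most $C$ such charts. Each is a $C$-Lipschitz image of a $d$-dimensional ball.

Altogether $N(\mathcal A,\delta)\le(C/\delta)^C$ for $\delta\le2\Lambda$. Dudley's inequality \citep[Theorem~8.1.3]{vershynin} gives
\[
\E\sup_{\theta\in\mathcal A}\ip\eta\theta\le C\sigma\int_0^{2\Lambda}\sqrt{\log N(\mathcal A,\delta)}\,d\delta\le C\sigma\le\tfrac14
\]
once $\sigma_0$ is small. The supremum is a $\Lambda$-Lipschitz function of $\eta$. By Gaussian concentration it exceeds its mean by $a$ with probability at most $e^{-a^2/(2\Lambda^2t)}$. Taking $a=\frac14$ proves \eqref{eq:sup}.
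\end{proof}

\begin{remark}[Truncation to a tube]\label{rem:tube}
Working on the tube of radius $r_0<\reach(M)$ replaces $\Omega_z$ in \eqref{eq:I} by its subset $\{\norm u<r_0\}$. The estimate outside the chart still applies. In the chart, either $\norm{h(s)}\le r_0/2$, and leaving the ball requires $\norm\eta\ge r_0/2$, or $\norm s^2\ge r_0/\Lambda$. Both cases contribute exponentially small errors. So Lemma~\ref{lem:local} holds for the truncated integral too, with constants that now depend on $D$ and $r_0$.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Expansion in Graph Coordinates}

Give $s$ weight $1$ and $t$ weight $2$, and put $\epsilon=\norm s+\sigma$. The symbol $[i]$ denotes a scalar, vector or operator valued polynomial in $(s,t)$ that is homogeneous of weight $i$ and has coefficients of norm at most $C$. Let $\zeta\sim\mathcal N(0,I_d)$. For $P=[i]$ and fixed $a\ge0$,
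\begin{equation}\label{eq:moments}
\int_{\norm s<1/\Lambda}\gamma_\sigma P\,ds=\sigma^i\,\E P(\zeta,1)+O(e^{-c/t}),\qquad
\int\gamma_\sigma\,\epsilon^a\,ds=O(\sigma^a).
\end{equation}
The expectation vanishes when $i$ is odd, since $P$ is then odd in $s$.

Let $F_t(n)=\E J(n+\eta)$. By Wick's formula, this is a polynomial in $t$ and the entries of $W_n$. Its coefficients are polynomials, depending only on $d$, in the inner products of the vectors $\II_{ij}$. Also $F_0=J$. Set
\[
\omega(s,t)=\mu(s)F_t(h(s)).
\]

Let $\bar h$ be the Taylor polynomial of $h$ of degree $k$. Then $h-\bar h=O(\norm s^\beta)$ and $dh-d\bar h=O(\norm s^{\beta-1})$. Since $dh$ and $d\bar h$ are both $O(\norm s)$,
\[
dh^\top dh-d\bar h^\top d\bar h=O(\norm s^\beta).
\]
Thus the graph Jacobian costs no derivative. Expanding the three factors of $\omega$ gives
\begin{equation}\label{eq:omega}
\omega=\sum_{i=0}^k\omega_i+O(\epsilon^\beta),\qquad \omega_i=[i],\quad \omega_0=q(z),\quad\omega_1=\ip{\nabla_Mq(z)}s.
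\end{equation}
The coefficients of $\omega_i$ are polynomials in the $i$-jets of $h$ and $q\circ y$ at $0$. Since $T_\sigma=s/t$, Lemma~\ref{lem:local} and \eqref{eq:moments} yield
\begin{equation}\label{eq:two}
f_\sigma=\sum_{2j<\beta}t^j\mathsf k_j+O(\sigma^\beta),\qquad
f_\sigma r_\sigma=\sum_{2j+1<\beta}t^j\mathsf n_j+O(\sigma^{\beta-1}),
\end{equation}
where $\mathsf k_j(z)=\E\,\omega_{2j}(\zeta,1)$ and $\mathsf n_j(z)=\E[\zeta\,\omega_{2j+1}(\zeta,1)]$.

\subsection{Identification of the Coefficients}

\begin{lemma}\label{lem:dual}
For a smooth pair, $\mathsf k_j=K_jq$ and $\mathsf n_j=\nabla_MK_jq+\dv\Theta_jq$ for every $j$.
\end{lemma}

\begin{proof}
The pair and $D$ are fixed here. Let $\chi$ be a smooth cutoff equal to $1$ near $M$ and supported in a tube of radius less than the reach. For $\psi\in C_c^\infty(\R^D)$, Taylor's formula gives the asymptotic series
\[
\E\psi(X)\sim\sum_j\frac{t^j}{2^jj!}\int_Mq\,\Delta^j\psi.
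\]
For $\psi=\chi\cdot(\varphi\circ\pi)$, the left side is $\int\varphi f_\sigma+O(e^{-c/t})$. Comparing with \eqref{eq:two}, which holds for every $\beta$, gives $\int\varphi\,\mathsf k_j=\int\varphi\,K_jq$.

Now let $V$ be a smooth tangent field and $\tilde V=\chi\cdot(V\circ\pi)$. Gaussian integration by parts gives
\[
\int_M\ip V{f_\sigma r_\sigma}=t^{-1}\E\langle\tilde V(X),Z-X\rangle+O(e^{-c/t})=-\E\dv_{\R^D}\tilde V(X)+O(e^{-c/t}).
\]
Near $M$ we have $d\pi=GP_T$. With $E$ the symmetric part of $\nabla V$, it follows that
\[
\dv_{\R^D}\tilde V=\ip{E\circ\pi}G=(\dv V)\circ\pi+\ip{E\circ\pi}{G-I}
\]
there. Comparing coefficients and using \eqref{eq:ops},
\[
\int\ip V{\mathsf n_j}=-\int(\dv V)K_jq-\int\ip E{\Theta_jq}=\int\ip V{\nabla_MK_jq+\dv\Theta_jq}.
\]
All these fields are continuous in $z$, so the identities hold pointwise.
\end{proof}

Any jets of $h$ and $q\circ y$ at a point are realized by a smooth pair. To see this, take a smooth compact hypersurface of a $(d+1)$-plane that contains a flat disc around $z$ in $z+T_zM$. Apply the diffeomorphism $z+s+n\mapsto z+s+n+\bar h(s)$, and choose a smooth positive density with the given jet. Since $\mathsf k_j$ and $\mathsf n_j$ depend only on the $2j$-jets and $(2j+1)$-jets respectively, Lemma~\ref{lem:dual} identifies them for every regular pair.

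By \eqref{eq:two}, $f_\sigma=q+O(t)\ge1/(2\Lambda)$ for $\sigma\le\sigma_0$. Dividing the two expansions in \eqref{eq:two} gives \eqref{eq:main} with the recursion \eqref{eq:rho}. Substituting Proposition~\ref{prop:ops} gives \eqref{eq:rho1} and \eqref{eq:rho2}.

\subsection{Sharpness}

Let $q_0$ be the uniform density. Choose $\psi\in C^\beta(M)$ with $\int\psi=0$, $|\psi|\le q_0/2$ and $\psi(y(s))=\operatorname{sgn}(s_1)|s_1|^\beta$ near $s=0$. The densities $q_0\pm\psi$ have the same $k$-jet at $z$. The functional $\cI$ is linear in $q$, so by Lemma~\ref{lem:local} their values of $f_\sigma(z)$ differ by $O(\sigma^\beta)$, and their values of $f_\sigma(z)r_\sigma(z)$ differ by
\[
2\sigma^{\beta-1}\bigl(\E|\zeta_1|^{\beta+1}\,e_1+o(1)\bigr).
\]
Both values of $f_\sigma(z)$ tend to $q_0$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Computation of the Coefficient Operators}\label{app:ops}

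Regard a function near $M$ as a function $\psi(z,u)$ on the normal bundle. Let $\partial_\alpha$ be the derivative in $u$ along $n_\alpha$. Let $\nabla_i$ be the covariant derivative in $z$, with $u$ transported by the normal connection. On a polynomial in $u$, it differentiates the coefficient tensors.

The differential of $(z,u)\mapsto z+u$ acts as $I-W_u$ on horizontal vectors and as the identity on vertical ones. So the Euclidean Dirichlet form is $\int(\norm{G\nabla\psi}^2+\norm{\partial\psi}^2)J\,du\,d\vol_M$. Integrating by parts, $\Delta=\cH+\cV$ with
\[
\cH\psi=J^{-1}\nabla_i\bigl(J(G^2)_{ij}\nabla_j\psi\bigr)=(G^2)_{ij}\nabla_i\nabla_j\psi+v_j\nabla_j\psi,\qquad
\cV\psi=J^{-1}\partial_\alpha(J\partial_\alpha\psi).
\]
Up to $O(\norm u^3)$ we have $G^2=I+2W_u+3W_u^2$ and $\log J=-\ip Hu-\frac12\tr W_u^2$. Hence $v_j=\nabla_i(G^2)_{ij}+(G^2)_{ij}\nabla_i\log J$ equals
\begin{equation}\label{eq:v}
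v_j=\ip{\nabla_j^\perp H}u+(W_u)_{ij}\ip{\nabla_i^\perp H}u+2(W_u)_{il}\ip{A_{ilj}}u+O(\norm u^3).
\end{equation}
Write $\cV_0\psi=(\cV\psi)|_{u=0}=(\partial_\alpha\partial_\alpha\psi-\partial_H\psi)|_{u=0}$. Then
\begin{equation}\label{eq:restrict}
\Delta\psi|_M=\Delta_M(\psi|_M)+\cV_0\psi,
\end{equation}
and the expansions above give
\begin{equation}\label{eq:V0}
\cV_0G=2B,\qquad \cV_0(G^2)=6\cS-2W_H,\qquad \cV_0v=4\sa-\sbb+2\scc.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:ops}]
\emph{Scalar operators.} Write $\varphi$ for $\varphi\circ\pi$. Since $\cV\varphi=0$, \eqref{eq:restrict} gives $K_1=\frac12\Delta_M$. It also gives, with \eqref{eq:V0} and \eqref{eq:divs},
\begin{align*}
\Delta^2\varphi|_M-\Delta_M^2\varphi=\cV_0\cH\varphi
&=\ip{6\cS-2W_H}{\nabla^2\varphi}+\ip{4\sa-\sbb+2\scc}{\nabla\varphi}\\
&=2\dv\bigl((3\cS-W_H)\nabla\varphi\bigr)-2\ip{\sa+\scc-\tfrac12\sbb}{\nabla\varphi}.
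\end{align*}
Taking the adjoint and dividing by $8$ gives \eqref{eq:L}.

\emph{Tensor operators.} Put $e=E_{ij}\II_{ij}$ and
\[
\psi=\ip E{G-I}=\ip eu+\ip E{W_u^2}+O(\norm u^3).
\]
By \eqref{eq:restrict} and \eqref{eq:V0}, $\Delta\psi|_M=2\ip EB$, so $\Theta_1q=qB$. Applying \eqref{eq:restrict} to $\Delta\psi$,
\begin{equation}\label{eq:three}
\Delta^2\psi|_M=2\Delta_M\ip EB+\cV_0\cH\psi+\ip E{\cV_0\cV G}.
\end{equation}
By \eqref{eq:v}, up to $O(\norm u^3)$,
\[
\cH\psi=\ip{\Delta^\perp e}u+2(W_u)_{ij}\ip{\nabla_i^\perp\nabla_j^\perp e}u
+\ip{\nabla_j^\perp H}u\ip{\nabla_j^\perp e}u+\nabla_i\nabla_i\ip E{W_u^2}.
\]
Therefore
\[
\cV_0\cH\psi=-\ip H{\Delta^\perp e}+4\ip{\II_{ij}}{\nabla_i^\perp\nabla_j^\perp e}
+2\ip{\nabla_j^\perp H}{\nabla_j^\perp e}+2\Delta_M\ip E\cS.
\]
Multiply by $q$ and integrate by parts. The first three terms pair $e$ with
\[
-\Delta^\perp(qH)+4\nabla_j^\perp\nabla_i^\perp(q\II_{ij})-2\nabla_j^\perp(q\nabla_j^\perp H)=4\nu-(\Delta_Mq)H,
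\]
where we used $\nabla_i^\perp\II_{ij}=\nabla_j^\perp H$.

For the last term of \eqref{eq:three}, note that $\partial_\alpha G=GW_\alpha G$ and $\partial_\alpha\log J=-\tr(GW_\alpha)$. So
\[
\cV G=2GW_\alpha GW_\alpha G-\tr(GW_\alpha)\,GW_\alpha G.
\]
Insert $G=I+W_u+W_u^2+O(\norm u^3)$ and abbreviate $\Sigma=W_H\cS+\cS W_H+W_\alpha W_HW_\alpha$. Then
\begin{align*}
\cV_0\bigl(2GW_\alpha GW_\alpha G\bigr)&=8\bigl(\cS^2+W_\alpha\cS W_\alpha+W_\alpha W_\lambda W_\alpha W_\lambda\bigr)-2\Sigma,\\
\cV_0\bigl(\tr(GW_\alpha)GW_\alpha G\bigr)&=2\Sigma+4\tr(W_\alpha W_\lambda)W_\alpha W_\lambda+2\tr(BW_\alpha)W_\alpha-2W_H^2.
\end{align*}
The difference is $8Q$. Since $\ip en=\ip E{W_n}$ for normal $n$, collecting the terms of \eqref{eq:three} gives
\[
8\Theta_2q=(2B+2\cS-W_H)\Delta_Mq+4W_\nu+8qQ=4(\Delta_Mq)B+4W_\nu+8qQ.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:debias}}\label{app:debias}

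We use the notation of Appendix~\ref{app:main} with $\beta=5$. By Lemma~\ref{lem:local} we may work in the chart at $z$, with $u=h+\eta$.

\paragraph{The correction in coordinates.}
Write vectors as pairs in $T_zM\oplus N_zM$. Put $U=dh(s)$ and $g=I+U^\top U$. The tangent space at $y=y(s)$ is the graph of $U$, so
\[
P_N(y)(v,n)=\bigl(-g^{-1}U^\top n',\ n'-Ug^{-1}U^\top n'\bigr),\qquad n'=n-Uv.
\]
Let $\delta=2h-Us$. The vector $m=(0,h)+P_N(y)(s,h)$ has normal component
\[
m_N=\delta-Ug^{-1}U^\top(h-Us),
\]
and $P_N(y)m=P_N(y)(s,2h)$. Hence $T_\sigma^\star-T_\sigma=\Gamma(s,u)$, where
\begin{equation}\label{eq:Gamma}
\Gamma(s,u)=t^{-2}\ip u{m_N}s-t^{-1}g^{-1}U^\top(u+\delta).
\end{equation}

\paragraph{Integrating out the normal noise.}
In the chart $\norm{W_h}\le\frac12$, so $F_t(h)\ge2^{-d}-Ct\ge c$. Gaussian integration by parts gives $\E[\eta J(h+\eta)]=t\nabla F_t(h)$. As $\Gamma$ is affine in $u$,
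\[
\E\bigl[\Gamma(s,h+\eta)J(h+\eta)\bigr]=F_t(h)\,\Gamma(s,\bar u),\qquad \bar u=h+t\nabla\log F_t(h).
\]
The vector $\nabla\log F_t(h)$ is a combination of the $\II_{ij}$ whose coefficients are polynomials in $(W_h,t)$ divided by $F_t(h)$. It therefore equals $-H+[2]+O(\epsilon^3)$. Put $w=h_2-tH$ and $\ell=\nabla_M\log q(z)$. By Euler's identity for the homogeneous terms of $h$, and by \eqref{eq:omega},
\begin{gather*}
\bar u=w+h_3+[4]+O(\epsilon^5),\qquad
\delta=-h_3+[4]+O(\epsilon^5),\qquad
m_N=-h_3+[4]+O(\epsilon^5),\\
g^{-1}U^\top=dh_2^\top+dh_3^\top+[3]+O(\epsilon^4),\qquad
\omega/q(z)=1+\ip\ell s+[2]+O(\epsilon^3).
\end{gather*}
Substituting into \eqref{eq:Gamma},
\begin{equation}\label{eq:Gexp}
\begin{split}
-\frac{\omega\,\Gamma(s,\bar u)}{q(z)}
&=t^{-2}\Bigl(\ip w{h_3}s+[7]+O(\epsilon^8)\Bigr)\\
&\quad+t^{-1}\Bigl([3]+dh_3^\top w+\ip\ell s\,dh_2^\top w+[5]+O(\epsilon^6)\Bigr).
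\end{split}
\end{equation}

\paragraph{The mean.}
By \eqref{eq:moments}, the terms of odd weight drop out and the remainders contribute $O(\sigma^4)$. The three named terms contribute $t$ times their expectations at $(s,t)=(\zeta,1)$. There $w=\frac12\II(\zeta,\zeta)-H$ has mean $-\frac12H$. Wick's formula gives
\[
\E[dh_3^\top w]=\tfrac14(\sbb+2\sa)-\tfrac12\sbb=\tfrac12\sa-\tfrac14\sbb,\qquad
\E[dh_2^\top h_3]=\tfrac12\scc,\qquad
\E[dh_2^\top dh_2]=\cS.
\]
Gaussian integration by parts in $\zeta$ then gives
\begin{align*}
\E[\ip w{h_3}\zeta]&=\E[dh_2^\top h_3]+\E[dh_3^\top w]=\tfrac12\scc+\tfrac12\sa-\tfrac14\sbb,\\
\E[\ip\ell\zeta\,dh_2^\top w]&=W_{\E w}\,\ell+\E[dh_2^\top dh_2]\,\ell=B\ell.
\end{align*}
By \eqref{eq:divs}, the three expectations sum to $\sa-\frac12\sbb+\frac12\scc+B\ell=q^{-1}\dv(qB)$. So
\[
\cI[T_\sigma^\star-T_\sigma]=-t\,\dv(qB)+O(\sigma^4).
\]
Divide by $f_\sigma=q+O(t)$ and add Theorem~\ref{thm:main} with $\beta=5$. The extrinsic part of \eqref{eq:rho1} cancels, which proves the first claim.

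\paragraph{The variance.}
By \eqref{eq:moments} and \eqref{eq:omega}, $\cI[\norm{T_\sigma}^2]=q(z)d/t+O(1)$. By \eqref{eq:Gexp}, $\omega\Gamma(s,\bar u)=O(t^{-2}\epsilon^6+t^{-1}\epsilon^3)$, so $\cI[\ip{T_\sigma}{T_\sigma^\star-T_\sigma}]=O(1)$. Finally, $m_N=O(\norm s^3)$, and $U$ has rank at most $d$ and norm $O(\norm s)$. So \eqref{eq:Gamma} gives
\[
\norm{\Gamma(s,h+\eta)}_{L^4(\eta)}=O(t^{-2}\epsilon^5+t^{-1}\epsilon^2),
\]
whence $\cI[\norm{T_\sigma^\star-T_\sigma}^2]=O(1)$. After division by $f_\sigma$, the conditional second moment of $T_\sigma^\star$ is $d/t+O(1)$. Its conditional mean is $O(1)$, and the second claim follows.\qed

\section{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

Put $L_j=K_j-\Delta_M^j/(2^jj!)$. By Proposition~\ref{prop:ops}, $L_0=L_1=0$ and $L_2=L$.

\begin{lemma}\label{lem:kappa}
The least $j$ with $L_j\ne0$ is $\kappa$.
\end{lemma}

\begin{proof}
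By \eqref{eq:L}, $L=0$ exactly when $W_H\equiv3\cS$ and $\sa+\scc-\frac12\sbb\equiv0$. Suppose $W_H\equiv3\cS$. By \eqref{eq:divs}, the gradient of the trace of this identity gives $\sbb=3\sa$, and its divergence then gives $\scc=0$. So
\[
\sa+\scc-\tfrac12\sbb=-\tfrac1{12}\nabla_M\norm H^2.
\]
Hence $L=0$ exactly when $\kappa=3$.

In that case \eqref{eq:restrict} and $\cV\varphi=0$ give
\[
48\,L_3^*\varphi=\Delta^3\varphi|_M-\Delta_M^3\varphi=\cV_0\cH^2\varphi+\cV_0\cV\cH\varphi.
\]
The last term has order at most $2$ in $\varphi$. By \eqref{eq:V0}, the fourth-order symbol of $\cV_0\cH^2$ at a tangent vector $p$ is
\[
\cV_0\norm{Gp}^4=2\norm p^2\ip{(6\cS-2W_H)p}p+8\norm{\II(p,p)}^2=8\norm{\II(p,p)}^2.
\]
Since $M$ is compact, $\II\not\equiv0$, so $L_3\ne0$.
\end{proof}

Combining \eqref{eq:two} with Lemmas~\ref{lem:dual} and~\ref{lem:kappa}, every smooth positive $q$ satisfies, uniformly on $M$,
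\begin{equation}\label{eq:gap}
f_\sigma-p_t=t^\kappa L_\kappa q+O(t^{\kappa+1}).
\end{equation}

\paragraph{Lower bound.}
There are $z_0\in M$ and a smooth $\varphi$ with $\varphi(z_0)=0$ and $L_\kappa\varphi(z_0)\ne0$. Otherwise $L_\kappa$ would be multiplication by the function $L_\kappa1=L_\kappa^*1$, which is zero by \eqref{eq:ops}. A vector space is not the union of two proper subspaces, so we may also require $\nabla_M\varphi(z_0)\ne0$. Let $q_0=1/\vol(M)$. After modifying $\varphi$ away from $z_0$ and rescaling, we have $\int\varphi=0$ and $|\varphi|\le q_0/2$. Put $q_\pm=q_0\pm\varphi$.

Fix a target $\Phi$. For $i\in\{0,+,-\}$, let $f_i$, $p_i$, $\rint_i$ and $e_i$ denote $f_\sigma$, $p_t$, $\rint_\sigma$ and $r_\sigma^\Phi-\rint_\sigma$ under $q_i$. The product $f_\sigma r_\sigma^\Phi=\cI[\Phi]$ is linear in $q$, and $\rint_0=0$. Hence, almost everywhere,
\[
2f_0e_0-f_+e_+-f_-e_-=f_+\rint_++f_-\rint_-.
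\]
Also $p_+\rint_++p_-\rint_-=\nabla_M(p_++p_-)=0$. Subtracting this and using \eqref{eq:gap} and \eqref{eq:heat},
\[
2f_0e_0-f_+e_+-f_-e_-=t^\kappa\Psi+O(t^{\kappa+1}),\qquad
\Psi=\Bigl(\frac{L_\kappa q_+}{q_+}-\frac{L_\kappa q_-}{q_-}\Bigr)\nabla_M\varphi.
\]
The right side does not depend on $\Phi$. The field $\Psi$ is continuous, and
\[
\Psi(z_0)=2q_0^{-1}\,L_\kappa\varphi(z_0)\,\nabla_M\varphi(z_0)\ne0.
\]
So $\norm\Psi_{L^1}>0$. The densities $f_i$ are uniformly bounded for small $\sigma$, and taking $L^1$ norms proves (a).

\paragraph{Upper bound.}
For $\kappa=2$, use Theorem~\ref{thm:debias} and \eqref{eq:heat}. For $\kappa=3$, let
\[
k_\sigma(z,y)=\gamma_\sigma(s)\,\E\bigl[J(n+\eta)\mathbf 1_{\Omega_z}(n+\eta)\bigr]>0
\]
be the density of $\pi(X)$ given $Z=y$, and let $p_t(z,y)$ be the kernel of $e^{t\Delta_M/2}$. Define
\[
\Phi_\sigma(y,x)=\frac{\nabla_zp_t(z,y)}{k_\sigma(z,y)}\Big|_{z=\pi(x)}.
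\]
This target is integrable, since $\nabla_zp_t$ is bounded on $M\times M$ for each $t>0$. Moreover $\cI[\Phi_\sigma]=\nabla_Mp_t$. By \eqref{eq:gap},
\[
r_\sigma^{\Phi_\sigma}=\frac{p_t}{f_\sigma}\,\rint_\sigma=\rint_\sigma+O(\sigma^{2\kappa}),
\]
which proves (b).\qed

\end{document}
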